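# Parity Takes Θ(log log n) State Dimensions in S4D–Mamba Hybrids

Claude

*Autonomous unpublished manuscript*

## Abstract

Khavari et al. (2025) showed that a fixed finite-precision stack of S4D and non-negative Mamba layers fails on parity at some input length. Their theorem does not say how large a stack must be to remain correct up to a given length. We determine this size for non-expansive diagonal recurrences with piecewise polynomial feed-forward maps. Ten layers with a total of $O(\log\log n)$ state dimensions and logarithmic precision solve parity at every length up to $n$. At constant depth, $\Omega(\log\log n)$ dimensions are necessary, even with arbitrary phases, arbitrary positional encodings and $2^{\sqrt{\log n}}$ bits of precision. With $10\le L\le\log\log n$ layers, the optimal state size is $\Theta(\log\log n/\log L)$. The same bounds hold for counting ones modulo 3 when the Mamba layers are allowed negative eigenvalues.

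## 1 Introduction

Expressivity results for sequence models are often used to explain failures of length generalization. They typically show that a fixed model must eventually make an error. A deployed model has a bounded context, so it also matters how late the first error can come.

Parity is the standard example for state space models (SSMs). The single channel $h_t=(1-2x_t)h_{t-1}$ solves it at all lengths, using a transition that is both input-dependent and negative. Mamba has only the first property, and S4D has only the second. Khavari et al. (2025) asked whether the two can be supplied by different layers, and proved that in finite precision they cannot.

We ask what it costs to keep the two properties apart when the model must be correct only up to length $n$. A binary tree of XORs suggests about $\log n$ channels. The true cost is exponentially smaller, and we prove a matching lower bound.

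Our contributions are the following.

1. We construct a ten-layer S4D–Mamba hybrid with $O(\log\log n)$ state dimensions that solves parity at all lengths up to $n$.
2. We prove that every hybrid makes an error by a length that is doubly exponential in its state size, at fixed depth. The bound permits irrational phases, positional encodings and real-valued signals between layers.
3. We determine the trade-off with depth up to constant factors. At unrestricted depth, the optimal state size is $\Theta(\log\log n/\log\log\log n)$.
4. We prove the same bounds for S4D combined with negative-eigenvalue Mamba, for every modulus that is not a power of two.

## 2 Background

We use one recurrence that covers both architectures. The input is $x_1,\dots,x_n\in\{0,1\}$, and there are $L$ layers. A channel $v$ in layer $\ell$ and the output follow

$$
h^v_t=\omega_v\,a^v_t(x_t,h_t^{<\ell})\,h^v_{t-1}+b^v_t(x_t,h_t^{<\ell}),\qquad y_t=\sigma_t(x_t,h_t).\tag{1}
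$$

Here $h_t^{<\ell}$ collects the states of all lower layers, so skip connections are included. A channel is either real, with $\omega_v=1$, or complex, with a constant $\omega_v$ of modulus one. The initial state is arbitrary. The maps may depend on $t$ in any way, which covers positional encodings.

We call the model a *hybrid* if its gates $a^v_t$ take values in $[0,1]$, and a *signed hybrid* if they take values in $[-1,1]$. Its *state size* $m$ is the total number of real state coordinates.

**S4D** An S4D layer (Gu et al., 2022) has complex channels and constant gates. We allow every eigenvalue in the closed unit disc.

**Mamba** A Mamba layer (Gu and Dao, 2024) has real channels and input-dependent gates in $[0,1]$. The variant of Grazzi et al. (2025) has gates in $[-1,1]$. A matrix-valued state is treated as one channel per entry.

**Feed-forward complexity** For fixed $t$ and $x_t$, the *feed-forward maps* are the readout and, for each layer, the map that produces all its $a^v_t$ and $b^v_t$.

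**Definition 2.1.** A model has *complexity* $s$ if each feed-forward map has the following form. There are at most $s$ polynomials of degree at most $s$ such that, on each set where their signs are fixed, the map is polynomial of degree at most $s$.

A network with $u$ ReLU, threshold or product units has complexity $2^{O(u)}$. At bounded network depth this improves to $(2u)^{O(m)}$, by the bound on sign patterns of Warren (1968). Appendix B discusses smooth activations. Some limit on $s$ is needed, since one counter and a readout of complexity $n$ solve parity.

**Precision** We evaluate (1) exactly and express precision through range and margin. All norms on states are maximum norms, and logarithms are to base two.

**Definition 2.2.** A model has *precision* $p$, a positive integer, if on all inputs of length at most $n$:

- every state has norm at most $2^p$;
- every feed-forward map is $2^p$-Lipschitz on the ball of radius $2^{-p}$ around each argument it receives.

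Thresholds are therefore allowed, provided that the model keeps a margin from them.

**Task** Let $c(t)=x_1+\dots+x_t$. A model *solves $\mathrm{MOD}_q$ up to length $n$* if $|y_t-(c(t)\bmod q)|\le 1/4$ for all inputs and all $t\le n$. Parity is the case $q=2$. The weights may depend on $n$.

## 3 Related Work

**Impossibility at unbounded length** Sarrof et al. (2024) proved that non-negative diagonal SSMs and time-invariant diagonal SSMs each fail on parity in finite precision. Grazzi et al. (2025) extended the first result to non-diagonal transitions. They also showed that real diagonal transitions cannot count modulo 3. Khavari et al. (2025) treated stacks of both layer types. Shakerinava et al. (2026) characterized the groups tracked by complex diagonal SSMs of each depth. Their proof discards contracting coordinates, as ours does. None of these results gives a state size as a function of length.

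**Precision** Alsmann et al. (2026) show that mixed SSMs with logarithmic precision express a temporal logic with counting and modular predicates. The $\mathsf{TC}^0$ upper bound at this precision (Merrill et al., 2024) does not exclude parity. Overflow or rounding inside a recurrence can itself create periodic behavior (Nowak et al., 2026; Petty et al., 2026). Definition 2.2 leaves out solutions that rely on such effects.

**Bounds at finite length** Liu et al. (2023) give shallow Transformers that simulate automata up to a fixed length. Zubić et al. (2026) bound the size of multilayer SSMs through communication complexity. That approach cannot give a growing bound for parity, where one bit across each cut suffices. We know of no earlier published bound on the state size that hybrids need for parity.

**Techniques** Our construction uses clocks at several rates (Koutník et al., 2014) and background recomputation (Overmars and van Leeuwen, 1981). It reuses occupied memory by undoing computations (Bennett, 1973; Buhrman et al., 2014). The lower bound adapts the $L^2$ approach to amenability (Kesten, 1959). It uses a weak form of an inequality of Haagerup and de la Harpe (1992), which we prove directly. It ends by counting oscillations, as in Telgarsky (2016).

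## 4 Theory

We first recall the known impossibility result. We then construct a hybrid that postpones its first error to a doubly exponential length, and show that the construction is optimal.

### 4.1 A Fixed Hybrid Cannot Solve Parity

**Theorem 4.1 (Khavari et al., 2025).** In finite precision, no fixed stack of non-negative Mamba layers and S4D layers with rational phases solves parity at all lengths, even with skip connections and an arbitrary initial state.

Their proof repeats a word whose length is a common period of the S4D phases, and waits until the rounded states stop changing. We do not use this theorem. The next result shows that the wait can be very long.

### 4.2 A Small Hybrid for Long Inputs

**Proposition 4.2.** Fix $q\ge2$. For all $L\ge10$ and $n\ge4$, there is an $L$-layer hybrid that solves $\mathrm{MOD}_q$ up to length $n$ with

$$
m=7\lceil\log_{L-8}\log n\rceil+L+1,\qquad s=m^{O(1)},\qquad p=O(L\log L\cdot\log n).
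$$

Its first layer is an S4D layer whose eigenvalues are roots of unity. The other layers are Mamba layers with gates in $\{0,1\}$. Its feed-forward maps are piecewise affine and do not depend on $t$.

*Proof.* We split the past into intervals of rapidly increasing length. The count in each interval is reduced modulo $q$ while newer inputs are being read.

**Time scales.** Put $g=L-8$, $D=g+3$ and $k=\lceil\log_g\log n\rceil$. Let $N_0=1$, and for $1\le i\le k+1$ let

$$
M_i=(2D+1)^{2g^{i-1}},\qquad R_i=2DM_i+1,\qquad N_i=R_1\cdots R_i.
$$

Then $N_{k+1}>n$. Both $(2D+1)^{i+1}$ and $M_1\cdots M_{i-1}$ are at most $M_i$, so

$$
N_{i+1}\le M_i^3M_{i+1}=M_i^D.\tag{2}
$$

An *$i$-block* is an interval $[jN_i,(j+1)N_i)$. Let $\lfloor t\rfloor_i$ be the start of the $i$-block containing $t$, and let $T_i(t)=\lfloor t\rfloor_i-N_i$. Set $c(t)=0$ for $t\le0$. For $t\le n$ we have $T_{k+1}(t+1)\le0$, and therefore

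$$
c(t)=\big[c(t)-c(T_1(t+1))\big]+\sum_{i=1}^k\big[c(T_i(t+1))-c(T_{i+1}(t+1))\big].\tag{3}
$$

The first term is at most $2N_1$. We will compute the residue of the $i$-th summand one $i$-block in advance.

**Clocks and checkpoints.** A Mamba channel can hold or add with gate 1, and load with gate 0. All states start at zero, except the clocks, which start at one.

Layer 1 stores $c(t)$ and the clocks $\exp(2\pi\sqrt{-1}\,t/N_i)$ for $i\le k+1$. Comparing the real part of a clock with $\cos(\pi/N_i)$ decides whether $N_i\mid t$.

Layer 2 stores the digits $\delta_i=\lfloor t/N_{i-1}\rfloor\bmod R_i$. It resets $\delta_i$ when $N_i\mid t$, and otherwise increments it when $N_{i-1}\mid t$. It also loads $c(t)$ into a channel $C_i$ when $N_i\mid t$, so that $C_i=c(\lfloor t\rfloor_i)$.

Layer 3 loads $C_i$ into a channel $C'_i$ whenever $\delta_i=R_i-1$. Thus $C'_{i+1}$ equals $c(\lfloor t\rfloor_{i+1})$ during the last $i$-block of an $(i+1)$-block, and equals $c(\lfloor t\rfloor_{i+1}-N_{i+1})$ at other times. In both cases,

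$$
C'_{i+1}=c\big(T_{i+1}(\lfloor t\rfloor_i+N_i)\big)\qquad(0\le i\le k).
$$

The first term of (3) is therefore $c(t)-C'_1$. For $1\le i\le k$, the integer $v_i=C_i-C'_{i+1}$ is constant on each $i$-block. It is the value that the $i$-th summand takes when $t+1$ lies in the next $i$-block. By (2), $0\le v_i<2M_i^D$.

**One reduction.** Each of the next $D$ layers has a single channel, and we call these $r_1,\dots,r_D$. During every $i$-block, *job $i$* uses them to compute $v_i\bmod q$. Its $2DM_i$ steps occur at the times when $\delta_1=\dots=\delta_{i-1}=0$ and $\delta_i\ne0$. The step number is $\delta_i$. No two jobs act at the same time. Put

$$
\mu_{i,e}=qM_i^{D-e},\qquad \eta_i=\prod_{j\le i}(16M_j^D)^{-1}.
$$

The job runs forward stages $e=1,\dots,D$ and then backward stages $e=D,\dots,1$. Each stage has steps $\tau=1,\dots,M_i$. At each step the job tests whether

$$
v_i-\eta_i^{-1}\sum_{e'<e}r_{e'}>\tau\mu_{i,e}-\tfrac12.\tag{4}
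$$

If so, it adds $\eta_i\mu_{i,e}$ to $r_e$ in a forward stage, and subtracts this amount in a backward stage. The test reads only layers below $r_e$.

Suppose first that the job runs alone. The forward stages then perform long division. After stage $e$,

$$
v_i-\eta_i^{-1}\sum_{e'\le e}r_{e'}=v_i\bmod\mu_{i,e},
$$

because each quotient is less than $M_i$. The last modulus is $q$. Each backward stage repeats the tests of the corresponding forward stage and undoes it. So the job leaves every channel at zero. Throughout, its contributions are non-negative and sum to at most $\eta_iv_i$.

**All reductions together.** When job $i$ acts, $N_{i-1}$ divides $t$, so every job $j<i$ has finished and removed its contribution. The jobs $j>i$ change the left side of (4) by at most

$$
\sum_{j>i}2M_j^D\,\frac{\eta_j}{\eta_i}=\frac18\sum_{j>i}\frac{\eta_{j-1}}{\eta_i}<\frac14.
$$

Without them, (4) compares an integer with a half-integer. By induction on time, every test has the same outcome as when its job runs alone.

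**Output.** At step $DM_i$ of job $i$, layer $D+4$ rounds $v_i-\eta_i^{-1}\sum_er_e$ to the nearest element of $\{0,\dots,q-1\}$ and loads it into a channel $P_i$. Layer $D+5=L$ loads $P_i$ into $P'_i$ at the last position of each $i$-block. Hence $P'_i$ is always the residue of the $i$-th summand in (3). The readout returns

$$
\Big(c(t)-C'_1+\sum_iP'_i\Big)\bmod q.
$$

Its argument lies in $[0,2N_1+qk]$, so $O(D^3+k)$ half-integer thresholds suffice.

The state size is $1+5(k+1)+D+2k=7k+L+1$. Every map is piecewise affine with $(k+D)^{O(1)}$ tests. The clock tests have margin $\Omega(N_{k+1}^{-2})$. The other tests have margin at least $1/4$ whenever they are used, and their coefficients are $O(1/\eta_k)$. All states are $O(N_{k+1})$. Finally, $\log N_{k+1}$ and $\log(1/\eta_k)$ are $O(g\log g\cdot\log n)$, which gives the precision. ∎

### 4.3 Can a Smaller Hybrid Solve Parity?

Our main theorem shows that the construction is optimal up to constant factors. The proof is in Appendix A.

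**Theorem 4.3.** Suppose that an $L$-layer hybrid with state size $m$, complexity $s$ and precision $p$ solves $\mathrm{MOD}_q$ up to length $n$, where $q\ge2$. Then

$$
n<Z^{(110L^2)^{m+1}},\qquad Z=\max\{q,\ s,\ m,\ 9(L+1)(p+5+\lceil\log n\rceil)\}.
$$

The same holds for signed hybrids when $q$ is not a power of two.

The proof has three parts. Since there are only $m$ coordinates, we can find a long window in which each of them either forgets quickly or barely decays. The coordinates that barely decay nearly preserve volume inside a bounded box. This forces a long chain of states in which reading 0 from one state has the same result as reading 1 from the next. Parity alternates along the chain. However, the states in the chain lie close to a piecewise polynomial curve, on which the output cannot alternate that often.

**Corollary 4.4.** Let $L\ge10$. Among hybrids with at most $L$ layers and $s,p\le2^{\sqrt{\log n}}$, the least state size that solves parity up to length $n$ is

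$$
\Theta\!\left(\frac{\log\log n}{\log\min\{L,\log\log n\}}\right)
$$

as $n\to\infty$, uniformly in $L$. The same holds for $\mathrm{MOD}_q$ with any fixed $q\ge2$, and for signed hybrids when $q$ is not a power of two.

*Proof.* Write $\lambda=\log\log n$. For the upper bound, apply Proposition 4.2 with depth $\min\{L,\lfloor\sqrt\lambda\rfloor\}$.

For the lower bound, we may assume that $m\le\lambda$ and that no layer is empty. The depth is then some $L'\le\min\{L,\lambda\}$, and $\log Z=O(\sqrt{\log n})$. Taking logarithms twice in Theorem 4.3 gives

$$
\lambda<(m+1)\log(110L'^2)+\lambda/2+O(1).\qquad∎
$$

## 5 Conclusion, Limitations, and Future Directions

One channel that unifies input dependence and negative eigenvalues solves parity at every length. When the two properties sit in separate layers, a constant-depth model needs $\Theta(\log\log n)$ state dimensions to reach length $n$. The obstruction found by Khavari et al. thus survives growing precision and arbitrary positional information, although its cost in state size grows very slowly. It remains open whether the same trade-off holds for non-diagonal time-invariant layers, and what the optimal size is below ten layers.

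**Limitations** We assume non-expansive transitions and a margin. The finite-precision convention of Khavari et al. requires neither, so Theorem 4.3 does not formally contain their theorem. Our bound says nothing when the number of precision bits is comparable to $n$. The construction uses exact gates 0 and 1 and general feed-forward maps between layers. We ran no experiments and make no claim that training finds it.

## Appendix A: Proof of Theorem 4.3

Set $\kappa=1$ for hybrids and $\kappa=2$ for signed hybrids. In both cases $q\nmid\kappa^L$. Suppose for a contradiction that $n\ge Z^{(110L^2)^{m+1}}$.

Replace each complex state $h^v_t$ by $\omega_v^{-t}h^v_t$, and split it into real and imaginary parts. The maps may depend on $t$, so this gives a model with $m$ real coordinates and all $\omega_v=1$. Its complexity is still $s$, and its precision is $p+1$. From now on, $p$ denotes this larger value. Put

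$$
\Lambda=2^{p+4}n,\qquad \varepsilon=\Lambda^{-3L-2}.
$$

The definition of $Z$ gives

$$
2^{-w/3}\le\varepsilon/\Lambda\quad\text{for all }w\ge Z.\tag{5}
$$

The *retention* of a coordinate over a time interval is the absolute value of the product of its gates on that interval. Gates have absolute value at most one, so Definition 2.2 has the following consequence.

> $(\ast)$ If the maps are evaluated at arguments within $2\Lambda^{-2}$ of those of an exact run, then every product of gates over an interval changes by at most $1/n$, and the output changes by at most $1/8$.

### A.1 Slow and Fast Coordinates

**Lemma A.1.** There are a set $U$ of coordinates, an integer $w\ge Z$ and an input prefix $u$ with the following properties. With $W=w^{110L^2}$, we have $|u|+W\le n$. For at least a quarter of the continuations of $u$ of length $W$:

1. each coordinate in $U$ has retention at least $1-1/W$ over the whole continuation;
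2. each other coordinate has retention less than $1/2$ over every interval of $w^3$ steps in it.

*Proof.* For $0\le r\le m+1$, let $W_r=Z^{(110L^2)^{m+1-r}}$. Call a set of $r$ coordinates *persistent* if some prefix of length at most $n-W_r$ has the following property: over the next $W_r$ uniformly random inputs, with probability at least $1/2$, all $r$ coordinates have retention at least $1-1/W_r$.

The empty set is persistent. Choose a persistent set $U$ of largest size $r$, with prefix $u$, and put $W=W_r$ and $w=W_{r+1}$. Property 1 holds with probability at least $1/2$.

Fix $v\notin U$ and an interval of $w^2$ steps in the continuation. Suppose that property 1 holds and that $v$ has retention at least $1-1/w$ on this interval. Divide the interval into $w$ pieces of length $w$. On each piece, every coordinate of $U\cup\{v\}$ has retention at least $1-1/w$. The set $U\cup\{v\}$ is not persistent, so each of these $w$ events has probability less than $1/2$ given all earlier inputs. They hold together with probability at most $2^{-w}$.

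A union bound over $v$ and the interval costs at most $mn2^{-w}\le1/4$. So with probability at least $1/4$, property 1 holds and each $v\notin U$ has retention less than $1-1/w$ over every $w^2$ steps. Since $(1-1/w)^w<1/2$, property 2 follows. ∎

We call the coordinates in $U$ *slow* and the others *fast*. A continuation with both properties is *good*.

### A.2 Removing the Fast Coordinates

Set

$$
G=Lw^4+1\le w^5,\qquad K=w^{50L^2},\qquad N=4K^2w^2.
$$

Then $(N+1)G\le W$. Divide the beginning of the continuation into blocks $0,\dots,N$ of length $G$. Let $\tau_{k,0}$ be the first position of block $k$, and put $\tau_{k,\ell}=\tau_{k,0}+\ell w^4$. The last position of the block is $\tau_{k,L}$.

For $1\le k\le N$, let $z_k$ be the input at $\tau_{k,0}$. By averaging, we can fix all other bits of the continuation so that at least a quarter of the strings $\mathbf z\in\{0,1\}^N$ are good.

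For $\zeta\in[-\varepsilon,\varepsilon]^U$, define a *modified run* by two changes.

- At time $\tau_{0,\ell}$, add $\zeta^v$ to each slow coordinate $v$ of layer $\ell$.
- At each time $\tau_{k,\ell}$, replace each fast coordinate of layer $\ell$ by the value it would have if it had been zero at time $\tau_{k,\ell-1}$.

Each change is made before higher layers read the coordinate.

**Lemma A.2.** For good $\mathbf z$ and every $\zeta$, the modified run stays within $\Lambda^{-3}$ of the exact run.

*Proof.* Order the changes by time and then by layer. Suppose that all changes so far have size at most $\varepsilon$. Let $e_\ell$ be the largest deviation so far in layers up to $\ell$, with $e_0=0$. Writing tildes for the modified run, and ignoring the change at time $t$,

$$
\tilde h_t-h_t=\tilde a_t(\tilde h_{t-1}-h_{t-1})+(\tilde a_t-a_t)h_{t-1}+(\tilde b_t-b_t).
$$

By induction on $\ell$,

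$$
e_\ell\le n\big((4^p+2^p)e_{\ell-1}+\varepsilon\big)\le\Lambda^{2\ell}\varepsilon\le\Lambda^{-3}.
$$

By $(\ast)$, a fast coordinate has modified retention at most $3/4$ over any $w^3$ steps so far. So if the next change is to a fast coordinate, its size is at most $(3/4)^w2^{p+1}$. This is at most $\varepsilon$ by (5). A change to a slow coordinate has size at most $\varepsilon$ by definition. ∎

Define $\xi_k\in\mathbb R^U$ by recording each slow coordinate of layer $\ell$ at time $\tau_{k,\ell}$.

We claim that from time $\tau_{k,\ell}$ on, the state of layer $\ell$ is determined by $\xi_k^{\le\ell}$ and the inputs after $\tau_{k,0}$. By induction on $\ell$, the coefficients $a_t,b_t$ of layer $\ell$ for $t>\tau_{k,\ell-1}$ are determined by $\xi_k^{<\ell}$ and those inputs. These coefficients determine the fast coordinates at $\tau_{k,\ell}$, and $\xi_k$ supplies the slow ones. This proves the claim.

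It follows that $\xi_{k+1}=F_{k,z}(\xi_k)$, where $z=z_{k+1}$ and, for a slow coordinate $v$ of layer $\ell$,

$$
F_{k,z}(\xi)^v=\alpha^v_{k,z}(\xi^{<\ell})\,\xi^v+\beta^v_{k,z}(\xi^{<\ell}).\tag{6}
$$

Here $\alpha^v_{k,z}$ is the product of the gates on $(\tau_{k,\ell},\tau_{k+1,\ell}]$.

Let $\Omega$ be the set of values of $\xi_0$ as $\zeta$ varies. It does not depend on $\mathbf z$. Each $\xi_0^v$ equals $\zeta^v$ plus a function of the lower-layer entries of $\zeta$, so $\Omega$ has volume $|\Omega|=(2\varepsilon)^{|U|}$.

Let $\mathcal D_{k,z}$ be the set of values of $\xi_k$ over all $\zeta$ and all good $\mathbf z$ with $z_{k+1}=z$. These sets are semialgebraic, hence measurable. On $\mathcal D_{k,z}$, property $(\ast)$ gives $1-2/W\le|\alpha^v_{k,z}|\le1$. If $U$ is empty, we regard $\mathbb R^U$ as a single point of volume one.

### A.3 A Long Chain of Collisions

**Lemma A.3.** There are $k<N$ and points $\xi^{(0)},\dots,\xi^{(K)}$ such that, for $0\le j<K$,

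$$
\xi^{(j)}\in\mathcal D_{k,0},\qquad \xi^{(j+1)}\in\mathcal D_{k,1},\qquad F_{k,0}(\xi^{(j)})=F_{k,1}(\xi^{(j+1)}).\tag{7}
$$

*Proof.* By (6), $F_{k,z}$ is injective on $\mathcal D_{k,z}$. By Fubini's theorem, the change of variables formula holds for it with Jacobian $J_{k,z}=\prod_{v\in U}|\alpha^v_{k,z}|$. Define an operator on $L^2(\mathbb R^U)$ by

$$
(V_{k,z}f)(F_{k,z}(\xi))=\frac{f(\xi)}{\sqrt{J_{k,z}(\xi)}}\quad\text{for }\xi\in\mathcal D_{k,z},
$$

with $V_{k,z}f=0$ elsewhere. It has norm at most one. Its adjoint sends $g$ to $\mathbf 1_{\mathcal D_{k,z}}\sqrt{J_{k,z}}\,(g\circ F_{k,z})$.

Let $T_k=V_{k,1}^*V_{k,0}$. If $(T_kf)(\xi')\ne0$, then $\xi'\in\mathcal D_{k,1}$ and $F_{k,1}(\xi')=F_{k,0}(\xi)$ for some $\xi\in\mathcal D_{k,0}$ with $f(\xi)\ne0$. So if the lemma is false, then $T_k^K=0$ for every $k<N$.

In that case $f=\sum_{j<K}T_k^j(f-T_kf)$, and so

$$
\|f\|^2/K^2\le\|f-T_kf\|^2\le2\|f\|^2-2\langle V_{k,0}f,V_{k,1}f\rangle.
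$$

It follows that

$$
\big\|\tfrac12(V_{k,0}+V_{k,1})f\big\|^2\le\Big(1-\frac1{4K^2}\Big)\|f\|^2.
$$

Put $f_0=\mathbf 1_\Omega$ and $f_{k+1}=\frac12(V_{k,0}+V_{k,1})f_k$. Since $N=4K^2w^2$,

$$
\|f_N\|^2\le e^{-w^2}|\Omega|.\tag{8}
$$

On the other hand, $f_N$ is an average of $2^N$ non-negative functions, one for each $\mathbf z$. For good $\mathbf z$, the trajectory of every point of $\Omega$ stays in the sets $\mathcal D_{k,z_{k+1}}$. The integral of the corresponding function is therefore $\int_\Omega(\prod_kJ_{k,z_{k+1}})^{1/2}$, with each Jacobian evaluated along the trajectory.

The product of these Jacobians is the product of the slow retentions over the intervals $(\tau_{0,\ell},\tau_{N,\ell}]$. By $(\ast)$, it is at least $(1-2/W)^m\ge1/4$. A quarter of the strings are good, so $\int f_N\ge|\Omega|/8$.

By Lemma A.2, $f_N$ is supported in a box of volume at most $\Lambda^{|U|}$. Cauchy–Schwarz, (5) and $m\le w$ now give

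$$
\|f_N\|^2\ge\frac{|\Omega|^2}{64\Lambda^{|U|}}\ge\frac{(\varepsilon/\Lambda)^m}{64}|\Omega|\ge\frac{2^{-w^2/3}}{64}|\Omega|.
$$

This contradicts (8). ∎

### A.4 The Chain Is Nearly Piecewise Polynomial

Fix the chain from Lemma A.3. For $1\le j<K$ and $z\in\{0,1\}$, the point $\xi^{(j)}$ and the bit $z$ determine the states of each layer $\ell$ at times $\tau_{k,\ell}\le t\le\tau_{k+1,L}$. Since $\xi^{(j)}\in\mathcal D_{k,z}$, these states belong to a good modified run. For a fixed coordinate, time and bit $z$, we call the resulting function of $j$ a *state sequence*.

A *quasi-polynomial of period $\Pi$* is a function on the integers that is polynomial on each residue class modulo $\Pi$. Its partial sums form a quasi-polynomial of the same period, with degree larger by at most one. When $\kappa=1$, all quasi-polynomials below are ordinary polynomials.

**Lemma A.4.** For $0\le\ell\le L$, the set $\{1,\dots,K-1\}$ splits into at most $w^{9\ell(\ell+1)}$ intervals with the following property. On each interval, every state sequence in layers up to $\ell$ is within $\Lambda^{3\ell}\varepsilon$ of a quasi-polynomial of period $\kappa^\ell$ and degree at most $w^{8\ell}$.

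*Proof.* There is nothing to prove for $\ell=0$. Assume the claim for $\ell-1$, and write

$$
\theta=\Lambda^{3(\ell-1)}\varepsilon,\qquad d=w^{8(\ell-1)},\qquad \Pi=\kappa^{\ell-1}.
$$

**Coefficients.** For both values of $z$ and all times in $(\tau_{k,\ell-1},\tau_{k+1,L}]$, evaluate the maps of layer $\ell$ at the lower-layer approximations. There are fewer than $2G$ such times. Call the results $\hat a,\hat b$. The arguments lie within $\Lambda^{-3}+\theta\le2\Lambda^{-2}$ of an exact run. So $(\ast)$ applies, and $\hat a,\hat b$ are within $2^p\theta$ of the coefficients $a,b$ of the modified run.

On each residue class modulo $\Pi$, the test polynomials of Definition 2.1 become polynomials in $j$ of degree at most $sd$. Split each interval at the real roots of all of these that are not identically zero, making each integer root an interval of its own. This multiplies the number of intervals by at most $8\Pi Gs^2d+1\le w^{9\ell}$. On each new interval, $\hat a$ and $\hat b$ are quasi-polynomials of period $\Pi$ and degree at most $sd$.

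Composing the updates of one coordinate over any range of these times gives a map $h\mapsto\alpha h+\beta$. Let $\hat\alpha,\hat\beta$ be the same composition of $\hat a,\hat b$. Their degrees are at most $2Gsd$.

On an exact run, (1) gives $|b|\le2^{p+1}$. So on the modified run $|\beta|\le n2^{p+2}=\Lambda/4$. Summing the errors over time, as in Lemma A.2, gives

$$
|\hat\alpha-\alpha|\le\Lambda\theta,\qquad|\hat\beta-\beta|\le\Lambda^2\theta.\tag{9}
$$

For each slow coordinate of layer $\ell$ and each $z$, also split at the roots of the approximation to the factor $\alpha^v_{k,z}$ in (6). This multiplies the number of intervals by at most $8\Pi Gmsd+1\le w^{9\ell}$. The total is now at most $w^{9\ell(\ell+1)}$. Fix one of the resulting intervals $I$, with first element $j_0$.

**Case 1: Fast coordinate.** By the definition of the modified run, each state sequence equals one of the terms $\beta$ above. The function $\hat\beta$ is the required approximation.

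**Case 2: Slow coordinate.** Write $X_j$ for this coordinate of $\xi^{(j)}$, and $\alpha^z_j,\beta^z_j$ for its coefficients in (6). Equation (7) says

$$
\alpha^0_jX_j+\beta^0_j=\alpha^1_{j+1}X_{j+1}+\beta^1_{j+1}.
$$

Write $\alpha^z_j=\varsigma^z_j(1-\gamma^z_j)$, where $\varsigma^z_j=\pm1$ and $0\le\gamma^z_j\le2/W$. By $(\ast)$ and (9), $\hat\alpha^z_j=\varsigma^z_j(1-\hat\gamma^z_j)$ with the same sign and $0\le\hat\gamma^z_j\le2/W$.

After the second splitting, $\varsigma^z_j$ depends only on $j\bmod\Pi$ within $I$. Put

$$
\rho_j=\varsigma^0_j\varsigma^1_{j+1},\qquad\chi_j=\prod_{j_0\le i<j}\rho_i.
$$

Then $\chi$ has period $\kappa\Pi$. For non-negative gates, all these signs equal one. Solving the recurrence shows that $X=\Psi X$ on $I$, where

$$
(\Psi Y)_j=\chi_j\Big(X_{j_0}+\sum_{j_0\le i<j}\chi_{i+1}\big[\gamma^1_{i+1}Y_{i+1}-\rho_i\gamma^0_iY_i+\varsigma^1_{i+1}(\beta^0_i-\beta^1_{i+1})\big]\Big).
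$$

Define $\hat\Psi$ by the same formula with $\hat\gamma$ and $\hat\beta$. In the maximum norm on $I$, its Lipschitz constant is at most $4K/W\le1/2$. By (9) and $|X_j|\le\Lambda/8$,

$$
\|\hat\Psi X-X\|\le3K\Lambda^2\theta.
$$

Let $\hat X$ be the result of applying $\hat\Psi$ to the zero sequence $w$ times. Using (5) and $K\le n\le\Lambda/32$,

$$
\|\hat X-X\|\le2^{-w}\Lambda+6K\Lambda^2\theta\le\Lambda^3\theta/4.
$$

Each application of $\hat\Psi$ preserves quasi-polynomials of period $\kappa\Pi$, and raises their degree by at most $2Gsd+1$.

Every state sequence of this coordinate has the form $\alpha X+\beta$. It is within $\Lambda^3\theta$ of $\hat\alpha\hat X+\hat\beta$, whose degree is at most $(w+1)(2Gsd+1)\le w^8d$. This completes the induction. ∎

### A.5 Counting Oscillations

The modified output at time $\tau_{k,L}$ is a function of $\xi_k$. On a good run, it is within $3/8$ of $c(\tau_{k,L})\bmod q$, by Lemma A.2 and $(\ast)$. So on good runs $\xi_k$ determines this residue, and likewise $\xi_{k+1}$ determines the residue at time $\tau_{k+1,L}$.

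Let $\nu_j$ be the residue determined by $\xi^{(j)}$. The two versions of block $k+1$ differ only in their first bit, so (7) gives

$$
\nu_{j+1}\equiv\nu_j-1\pmod q.
$$

Apply the readout at time $\tau_{k,L}$ to the approximations from Lemma A.4, with $\ell=L$ and $z=0$. Call the result $\hat y_j$. By $(\ast)$, $|\hat y_j-\nu_j|\le3/8$.

Put $\Pi=\kappa^L$ and $d=w^{8L}$. Splitting at the roots of the readout's tests multiplies the number of intervals by at most $2\Pi s^2d+1\le w^{9L+3}$. On each resulting interval and each residue class modulo $\Pi$, the function $\hat y$ is a polynomial of degree at most $sd$.

Along such a class, $\nu_j$ changes by $-\Pi\not\equiv0\pmod q$ at each step. It is therefore periodic, with period between $2$ and $q$. Let $\nu$ be its least value over a period. Any $q$ consecutive members of the class include one with $\nu_j=\nu$ and one with $\nu_j\ge\nu+1$. Between them, the polynomial $\hat y-\nu-\frac12$ changes sign.

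The class thus has fewer than $q(sd+1)$ members in the interval. So the interval has fewer than $\Pi q(sd+1)\le w^{9L+3}$ elements. Summing over all intervals,

$$
K-1\le w^{9L(L+1)+18L+6}\le w^{42L^2}.
$$

This contradicts $K=w^{50L^2}$ and proves Theorem 4.3. ∎

## Appendix B: Smooth Activations

Apart from measurability, the piecewise polynomial form of the maps is used only to define $\hat a$, $\hat b$ and $\hat y$. Theorem 4.3 therefore also holds for continuous maps that are approximately of this form. It is enough that, on the balls of Definition 2.2, each map lies within $\varepsilon/2$ of a map of complexity $s$ whose gates have the same range. Here $\varepsilon$ is as in Appendix A, so $\log(1/\varepsilon)=O(L(p+\log n))$.

To see this, define $\hat a,\hat b,\hat y$ using the approximating maps. The coefficient error $2^p\theta$ in Lemma A.4 becomes at most $2^{p+1}\theta$. Both $(\ast)$ and (9) still hold with the stated constants, and the rest of the proof is unchanged.

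Piecewise Taylor expansion supplies approximations of this kind for SiLU, softplus, the exponential on $(-\infty,0]$, and the inverse square root on $[2^{-p},2^p]$ used in normalization. For each of these, error $2^{-E}$ needs degree and number of pieces polynomial in $p$ and $E$.
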